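# Almost everywhere convergence and sharp martingale inequalities for an inertial proximal-type method for equilibrium programming in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct an inertial two-step proximal-type method whose iterates converge to an equilibrium in $L^2$ both in norm and almost everywhere. The bifunction is of Lipschitz type, satisfies standard convexity and continuity conditions, and has a Minty solution, as every solvable pseudomonotone problem does. No positivity, order preservation or compactness is assumed. The stepsize is non-monotone and needs neither a line search nor the Lipschitz-type constants. For every $r>2$, the pointwise $r$-variation of the iterates is square integrable. More generally, we consider seminorms of sequences that vanish on constants and do not increase when terms are skipped or repeated. For each of them, the infimum of the constants that deterministic, strongly convergent first-order methods can guarantee in $L^2(0,1)$ equals the best constant in the corresponding martingale inequality. In contrast, every deterministic first-order method that always converges strongly to the minimum-norm solution diverges almost everywhere on some smooth convex problem. We give applications to variational inequalities and fixed point problems.

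**Keywords:** almost everywhere convergence; equilibrium problem; inertial method; martingale inequalities; variational inequalities; fixed point problems

**Mathematics Subject Classification:** 47H05, 47J25, 60G42, 65K15, 90C60

## 1. Introduction

Let $(\Omega,\nu)$ be a measure space and let $\mathcal D$ be a nonempty closed convex subset of the real space $\mathcal E=L^2(\Omega,\nu)$. Every real Hilbert space has this form, since $\nu$ may be a counting measure. Let $f:\mathcal E\times\mathcal E\to\mathbb R$ satisfy $f(v,v)=0$ on $\mathcal D$. The *equilibrium problem* asks for $\zeta^*\in\mathcal D$ such that
$$f(\zeta^*,v)\ge0,\quad\forall\,v\in\mathcal D.\tag{EP}$$
We write $S_{EP}$ for its solution set, and $S_M=\{z\in\mathcal D: f(v,z)\le0\ \ \forall v\in\mathcal D\}$ for the set of *Minty solutions*. We work under the following conditions.

**(C1)** $S_M\neq\emptyset$.

**(C2)** There are $k_1,k_2>0$ such that, for all $u,w\in\mathcal E$ and $v\in\mathcal D$,
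$$f(u,w)\le f(u,v)+f(v,w)+k_1\|u-v\|^2+k_2\|v-w\|^2 .$$

**(C3)** For each $v\in\mathcal D$, the function $f(\cdot,v)$ is upper semicontinuous on $\mathcal D$ in the norm topology.

**(C4)** For each $u\in\mathcal E$, the function $f(u,\cdot)$ is convex and continuous on $\mathcal E$.

Condition (C1) holds whenever $f$ is pseudomonotone and (EP) is solvable. Condition (C2) is Mastroeni's Lipschitz-type condition [25]. We impose it for $u,w\in\mathcal E$ because the iterates may leave $\mathcal D$.

Problem (EP) contains convex minimization, variational inequalities, fixed point problems and Nash games [8]. Its basic algorithm is the extension [13, 31] of Korpelevich's method [19]:
$$v_n=\arg\min_{v\in\mathcal D}\{\rho f(u_n,v)+\tfrac12\|u_n-v\|^2\},\qquad u_{n+1}=\arg\min_{v\in\mathcal D}\{\rho f(v_n,v)+\tfrac12\|u_n-v\|^2\}.\tag{1.1}$$
Iterations of this kind may converge only weakly [16], even after averaging [6]. The usual remedies are Halpern's anchor [15] and hybrid projections [4]. When started at the origin, both lead to the minimum-norm solution. Yotkaew, Wairojjana and Pakkaranang [33] follow this route. They combine (1.1) with an anchor, an inertial step and a non-monotone stepsize computed from bifunction values, and they test the scheme on a Nash–Cournot model.

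In such a model, $u_n(\omega)$ is the output of firm $\omega$ in round $n$. With a continuum of firms, norm convergence controls only a mean square. It allows the output of almost every firm to oscillate forever. Some subsequence converges almost everywhere, but without a rate of convergence it is not clear how to select one. Pointwise theorems for nonlinear iterations, such as Wittmann's [32], rely on order preservation and further structure, and even in such settings the ordinary ergodic averages can diverge [20]. We know of no earlier method with an almost everywhere guarantee for all smooth convex minimization problems in $L^2$.

This leads to the following question.

*Can an explicit inertial method solve* (EP) *at almost every point of $\Omega$? If so, exactly which bounds on the individual trajectories $n\mapsto u_n(\omega)$ can a method guarantee?*

We answer the first part positively. We answer the second for $L^2$ bounds on the path seminorms of Definition 2.1. The contributions are as follows.

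(•) Under (C1)–(C4), Algorithm 1 with an explicit pointwise inertial factor converges to a solution in norm and almost everywhere. For every $r>2$, the $r$-variation of the trajectories has $L^2$ norm at most a constant times $\operatorname{dist}(u_0,S_M)$. The constant does not depend on $\Omega$, $\mathcal D$ or $f$ (Theorem 3.7).

(•) Suppose that a path seminorm satisfies an $L^2$ martingale inequality with best constant $K$. Under (C1)–(C4), a suitable inertial rule gives the same inequality for the iterates with any constant larger than $K$ (Theorem 3.8). No deterministic, strongly convergent first-order method achieves a constant smaller than $K$, even for smooth convex minimization in $L^2(0,1)$ (Theorem 5.4). In particular, the optimal constant in the maximal inequality is Doob's constant $2$, and the range $r>2$ cannot be enlarged.

(•) Every deterministic first-order method that converges strongly to the minimum-norm solution of all these minimization problems diverges almost everywhere on one of them (Theorem 5.5). Thus the limit sought in [33] has to be given up.

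(•) The construction also applies to strict pseudocontractions with a common fixed point, used in any order. For monotone Lipschitz variational inequalities, it is compatible with an accelerated residual rate (Section 4).

Several ingredients come from earlier work. The half-space step is due to Censor, Gibali and Reich [12]. The correction by a separating hyperplane is in the spirit of [29], and our energy extends that of Alvarez and Attouch [3]. The explicit inertial rule is built from the stop operators of hysteresis theory [9], whose relation to variation is studied in [24]. Dry friction has been used in [2] to obtain convergence to approximate critical points. The general rule uses Burkholder's method [10].

The closest results in spirit are the pathwise forms of martingale inequalities [1, 7] and their links with regret bounds [14, 28] and competitive analysis [18]. The additional fact needed here is that, for a path seminorm, the derivative of the Burkholder function changes no faster than the path itself. It can therefore serve as an inertial term.

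Section 2 collects definitions and known results. Section 3 presents the algorithm and its analysis. Section 4 treats variational inequalities and fixed points. Section 5 contains an example and the lower bounds.

## 2. Preliminaries

We write $P_{\mathcal C}$ for the metric projection onto a closed convex set $\mathcal C$, and $N_{\mathcal C}$ for its normal cone. A *path* is a finite real sequence $x=(x_0,\dots,x_n)$. For any sequence, $\Delta x_j=x_j-x_{j-1}$. A martingale is *simple* if it starts at $0$ and each of its terms takes finitely many values.

**Definition 2.1.** A *path seminorm* is a function $\mathcal N$ on paths that is a seminorm on each $\mathbb R^{n+1}$, vanishes on constant paths, and satisfies
$$\mathcal N(x_{\pi(0)},\dots,x_{\pi(m)})\le\mathcal N(x_0,\dots,x_n)$$
for every nondecreasing $\pi:\{0,\dots,m\}\to\{0,\dots,n\}$ with $\pi(0)=0$. Its *martingale constant* $K(\mathcal N)\in[0,\infty]$ is the infimum of all $K\ge0$ such that
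$$\mathbb E\,\mathcal N(X_0,\dots,X_m)^2\le K^2\,\mathbb EX_m^2$$
for all $m$ and all simple martingales.

Thus repeating terms does not change $\mathcal N$, and deleting terms other than the first does not increase it. On an infinite sequence, $\mathcal N$ is the increasing limit over initial segments. For a sequence $u=(u_n)$ in $\mathcal E$, we write $\mathcal N(u)$ for the function $\omega\mapsto\mathcal N(u_0(\omega),u_1(\omega),\dots)$. The main examples are
$$\mathcal M(x)=\sup_j|x_j-x_0|,\qquad V_r(x)=\sup_{n_0<\dots<n_m}\Big(\sum_{i=1}^m|x_{n_i}-x_{n_{i-1}}|^r\Big)^{1/r}\quad(r\ge1).$$
We have $\mathcal M\le V_r$, and a sequence with finite $V_r$ converges.

**Lemma 2.2.**

(i) (Doob; see [10]) *$K(\mathcal M)=2$.*

(ii) [22] *$K(V_r)<\infty$ for $r>2$.*

(iii) [23] *The simple symmetric random walk satisfies $V_2(S_0,\dots,S_n)^2/(2n\log\log n)\to1$ almost surely.*

(iv) [26] *There are an orthonormal sequence $(\psi_k)$ in $L^2(0,1)$ and $(a_k)\in\ell^2$ such that $\sum a_k\psi_k$ diverges almost everywhere.*

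**Lemma 2.3.** [5] *Let $\Phi:\mathcal E\to\mathbb R$ be convex and continuous, and let $p$ minimize $\Phi+\frac12\|u-\cdot\|^2$ over a nonempty closed convex set $\mathcal C$. Then $u-g-p\in N_{\mathcal C}(p)$ for some $g\in\partial\Phi(p)$, and*
$$\Phi(y)-\Phi(p)\ge\langle u-p,y-p\rangle,\quad\forall\,y\in\mathcal C.$$
*If $\mathcal C=\mathcal E$, the map $u\mapsto p=\operatorname{prox}_\Phi(u)$ is nonexpansive. In this case the minimum value $h(u)$, called the Moreau envelope, is convex and has the same minimizers as $\Phi$. Its gradient $\nabla h(u)=u-p\in\partial\Phi(p)$ is $1$-Lipschitz.*

**Definition 2.4.** An *inertial rule* is a real function $s$ on paths, Borel on each $\mathbb R^{n+1}$, with the following property. Along every path, the numbers $s_n=s(x_0,\dots,x_n)$ satisfy $s_0=0$, and $\Delta s_n$ lies between $0$ and $\Delta x_n$. The *dissipation* of the rule is
$$W_n=\sum_{j=1}^n\big[(s_{j-1}+\Delta x_j)^2-s_j^2\big]=H_n-s_n^2,\qquad H_n=\sum_{j=1}^n\big[2s_{j-1}\Delta x_j+(\Delta x_j)^2\big].\tag{2.1}$$

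A finite or countable convex combination $s=\sum\alpha_ks^k$ of inertial rules is an inertial rule. Since $H_n$ is affine in $s$ and the square is convex, the dissipations satisfy
$$W_n\ge\sum_k\alpha_kW_n^k.\tag{2.2}$$

## 3. Main algorithm and its convergence analysis

We first define the explicit rule. Given a path, let $M_n=\max_{j\le n}|x_j-x_0|$. For $k\ge1$, put $\vartheta_n^k=2^{-k}M_n$ if $2^k\le8n$, and $\vartheta^k_n=0$ otherwise. Define
$$s_0^k=0,\qquad s_n^k=P_{[-\vartheta_n^k,\vartheta_n^k]}\big(s_{n-1}^k+\Delta x_n\big),\qquad s_n^\flat=\sum_{k\ge1}\frac{s_n^k}{k(k+1)}.\tag{3.1}$$
The intervals in (3.1) increase with $n$, so each $s^k$ is an inertial rule. Hence so is $s^\flat$, which we call the *stop rule*. Its dissipation is denoted by $W^\flat_n$.

---

**Algorithm 1** (Extragradient scheme with pointwise inertia)

**Step 0:** Choose $u_0\in\mathcal E$, $0<\rho_0\le\sigma$, $\mu\in(0,1)$ and an inertial rule $s$. Choose $\lambda\in(0,1]$ and $\phi\in(0,1)$ such that, with $c=(2-\lambda)/\lambda$,
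$$\gamma:=c(1-\phi)^2-\phi(1+\phi)>0.\tag{3.2}$$
Set $n=0$ and $s_{-1}=0$.

**Step 1:** Compute
$$s_n(\omega)=s(u_0(\omega),\dots,u_n(\omega)),\qquad\chi_n=u_n+\phi(s_n-s_{n-1}).\tag{3.3}$$

**Step 2:** Compute $v_n=\arg\min_{v\in\mathcal D}\{\rho_nf(\chi_n,v)+\frac12\|\chi_n-v\|^2\}$.

**Step 3:** Take a subgradient $g_n$ of $f(\chi_n,\cdot)$ at $v_n$ with $\chi_n-\rho_ng_n-v_n\in N_{\mathcal D}(v_n)$. Put
$$\mathcal E_n=\{y\in\mathcal E:\langle\chi_n-\rho_ng_n-v_n,y-v_n\rangle\le0\},$$
$$w_n=\arg\min_{v\in\mathcal E_n}\{\rho_nf(v_n,v)+\tfrac12\|\chi_n-v\|^2\},\qquad\Gamma_n=\|\chi_n-w_n\|^2+\rho_nf(v_n,w_n).$$
If $w_n=\chi_n$, set $u_{n+1}=\chi_n$. Otherwise set
$$u_{n+1}=\chi_n-\lambda\frac{\max\{\Gamma_n,0\}}{\|\chi_n-w_n\|^2}(\chi_n-w_n).$$

**Step 4:** Let $\Upsilon_n=\|\chi_n-v_n\|^2+\|w_n-v_n\|^2$ and $b_n=f(\chi_n,w_n)-f(\chi_n,v_n)-f(v_n,w_n)$. Set
$$\rho_{n+1}=\begin{cases}\min\{\sigma,\ \mu\Upsilon_n/(2b_n)\}&\text{if }b_n>0,\\ \sigma&\text{otherwise.}\end{cases}$$
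Increase $n$ by one and return to Step 1.

---

**Remark 3.1.** Step 1 has the familiar form $\chi_n=u_n+\phi_n(u_n-u_{n-1})$, where $\phi_n$ is now a function on $\Omega$ with values in $[0,\phi]$. At iteration $n\ge1$, the stop rule needs at most $3+\log_2n$ pointwise truncations. Condition (3.2) holds for $\lambda=1$ and $\phi<1/3$. It holds for any given $\phi<1$ if $\lambda$ is small. The stepsize may increase or decrease, and $k_1,k_2$ are not used.

Call an index $n$ *regular* if $\rho_{n+1}\ge\sqrt\mu\,\rho_n$.

**Lemma 3.2.** *Assume* (C1)–(C4). *Then $\inf_n\rho_n>0$, and there is $J$ such that any $J$ consecutive indices include a regular one. For all $z\in S_M$ and $n\ge0$,*
$$\|u_{n+1}-z\|^2\le\|\chi_n-z\|^2-c\|u_{n+1}-\chi_n\|^2.\tag{3.4}$$
*For regular $n$, we have $\Gamma_n\ge0$ and*
$$\lambda^2(1-\sqrt\mu)\,\Upsilon_n\le\|u_{n+1}-\chi_n\|^2.\tag{3.5}$$

*Proof.* By (C2), $b_n\le\max\{k_1,k_2\}\Upsilon_n$. Hence
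$$\rho_{\min}:=\min\Big\{\rho_0,\frac{\mu}{2\max\{k_1,k_2\}}\Big\}\le\rho_n\le\sigma .$$
Any $J$ with $\mu^{J/2}\sigma<\rho_{\min}$ has the stated property.

Since $\mathcal D\subset\mathcal E_n$, Lemma 2.3 applied to $w_n$ gives
$$\rho_nf(v_n,y)\ge\Gamma_n+\langle\chi_n-w_n,y-\chi_n\rangle,\quad\forall\,y\in\mathcal D.\tag{3.6}$$
Taking $y=z\in S_M$, we get
$$\langle\chi_n-w_n,\chi_n-z\rangle\ge\Gamma_n.\tag{3.7}$$
Inequality (3.4) is trivial if $u_{n+1}=\chi_n$. Otherwise $\Gamma_n>0$, and (3.7) gives
$$\|u_{n+1}-z\|^2\le\|\chi_n-z\|^2-\lambda(2-\lambda)\frac{\Gamma_n^2}{\|\chi_n-w_n\|^2},$$
which is (3.4).

The subgradient inequality and $w_n\in\mathcal E_n$ give
$$\rho_n[f(\chi_n,w_n)-f(\chi_n,v_n)]\ge\langle\chi_n-v_n,w_n-v_n\rangle=\tfrac12\Upsilon_n-\tfrac12\|\chi_n-w_n\|^2 .$$
For regular $n$, Step 4 gives $\rho_nb_n\le\sqrt\mu\,\Upsilon_n/2$. Therefore
$$\Gamma_n\ge\tfrac12\|\chi_n-w_n\|^2+\tfrac12(1-\sqrt\mu)\Upsilon_n\ge\|\chi_n-w_n\|\sqrt{(1-\sqrt\mu)\Upsilon_n}.$$
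This proves (3.5) when $w_n\ne\chi_n$. When $w_n=\chi_n$, (3.7) gives $\Gamma_n\le0$, so $\Upsilon_n=0$. □

The next lemma shows that the initial distance to a solution bounds the total dissipation. It uses the problem only through (3.4).

**Lemma 3.3.** *Let $c>0$ and $\phi\in(0,1)$ satisfy* (3.2). *Suppose that a sequence $(u_n)$ and a point $z$ in $\mathcal E$ satisfy* (3.3) *and* (3.4) *for some inertial rule. Let $W_n(\omega)$ be the dissipation along $(u_0(\omega),\dots,u_n(\omega))$. Then*
$$\phi\int_\Omega W_n\,d\nu+\gamma\sum_{j=1}^n\|\Delta u_j\|^2\le\|u_0-z\|^2,\quad\forall\,n\ge0.\tag{3.8}$$

*Proof.* Since $|\Delta s_n|\le|\Delta u_n|$, we have $s_n\in L^2$ and $H_n,W_n\in L^1$. Put $a_n=\|u_n-z\|^2$, $d_n=\|\Delta u_n\|^2$ and $d_0=0$. Define
$$Q_n=\int_\Omega\big[2s_n(u_n-z)-H_n\big]d\nu,\qquad Q_{-1}=0 .$$
By (2.1), $Q_n-Q_{n-1}=2\langle\Delta s_n,u_n-z\rangle-d_n$. Hence
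$$\|\chi_n-z\|^2\le a_n+\phi(Q_n-Q_{n-1})+\phi(1+\phi)d_n.\tag{3.9}$$
We shall use the identity
$$\|p-\phi q\|^2=(1-\phi)\|p\|^2-\phi(1-\phi)\|q\|^2+\phi\|p-q\|^2.\tag{3.10}$$
With $p=\Delta u_{n+1}$ and $q=\Delta s_n$, it gives
$$\|u_{n+1}-\chi_n\|^2\ge(1-\phi)d_{n+1}-\phi(1-\phi)d_n.\tag{3.11}$$
Let $\Lambda_n=a_n-\phi Q_{n-1}+c(1-\phi)d_n$. Substituting (3.9) and (3.11) into (3.4), we obtain
$$\Lambda_{n+1}\le\Lambda_n-\gamma d_n,\qquad\Lambda_0=a_0.\tag{3.12}$$

The integrand of $Q_n$ equals $(u_n-z)^2-(u_n-z-s_n)^2-W_n$. Thus $Q_n\le a_n-\int W_n\,d\nu$. Also, $c(1-\phi)\ge\phi/(1-\phi)$ by (3.2). It follows that
$$\Lambda_{n+1}\ge\Big[a_{n+1}-\phi a_n+\frac\phi{1-\phi}d_{n+1}\Big]+\phi\int_\Omega W_n\,d\nu .$$
The bracket is nonnegative, by (3.10) with $p=u_{n+1}-z$ and $q=u_n-z$. Summing (3.12) proves (3.8). □

It remains to find rules whose dissipation is large on oscillating paths. This is a question about real sequences.

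**Lemma 3.4.** *For each $r>2$ there is $C_r<\infty$ such that every path satisfies*
$$V_r(x_0,\dots,x_n)^2\le C_r^2\,W_n^\flat .$$

*Proof.* Write $W=W_n^\flat$, $\alpha_k=1/(k(k+1))$ and $e_j^k=\Delta x_j-\Delta s_j^k$. If $e_j^k\ne0$, then $s_j^k=\vartheta_j^k\operatorname{sign}e_j^k$. So the $j$th term of the dissipation of $s^k$ is
$$(s_j^k+e_j^k)^2-(s_j^k)^2\ge2\vartheta_j^k|e_j^k|.$$
By (2.2),
$$W\ge2\sum_{k\ge1}\alpha_k\sum_{j=1}^n\vartheta_j^k|e_j^k|.\tag{3.13}$$

We first bound $M_n$. The term $k=1$ gives $\sum_{j\le n}M_j|e_j^1|\le2W$. Put $p_j=x_j-x_0-s_j^1$. Then $p_0=0$, $\Delta p_j=e_j^1$ and $|p_j|\le\frac32M_j$. Hence, for $i\le n$,
$$p_i^2\le3\sum_{j\le i}M_j|e_j^1|\le6W .$$
If $|x_i-x_0|=M_n$, then $|p_i|\ge M_n/2$. Thus
$$M_n^2\le24W.\tag{3.14}$$

Now fix $n_0<\dots<n_m\le n$. For each interval $(a,b]=(n_{i-1},n_i]$, write $\ell=|x_b-x_a|$, so that $\ell\le2M_b$. We divide the intervals into three classes.

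**Case 1:** $\ell\le M_b/(a+1)$. The left endpoints are distinct, so these intervals satisfy $\sum\ell^2\le2M_n^2$.

**Case 2:** Case 1 fails and $M_a<M_b/2$. From one such interval to the next, $M_b$ at least doubles. Hence these intervals satisfy $\sum\ell^2\le\frac{16}3M_n^2$.

**Case 3:** $\ell>M_b/(a+1)$ and $M_a\ge M_b/2$. Choose the integer $k\ge1$ with
$$4M_b/\ell\le2^k<8M_b/\ell .$$
Then $2^k<8(a+1)$, so $\vartheta_j^k=2^{-k}M_j\ge\ell/16$ for $a<j\le b$. Moreover, $|s_a^k|,|s_b^k|\le2^{-k}M_b\le\ell/4$, so $\sum_{a<j\le b}|e_j^k|\ge\ell/2$. This interval therefore contributes at least $\alpha_k\ell^2/16$ to the right side of (3.13). Since the intervals are disjoint, $\sum\alpha_k\ell^2\le16W$ over this class, where $k$ depends on the interval. Finally,
$$\Big(\frac\ell{2M_n}\Big)^{r-2}\le2^{(2-k)(r-2)}\le\beta_r\alpha_k,\qquad\beta_r:=\sup_{k\ge1}k(k+1)2^{(2-k)(r-2)}<\infty .$$

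Adding the three classes and using (3.14), we get
$$\sum\ell^r\le(2M_n)^{r-2}(8M_n^2+16\beta_rW)\le(96W)^{r/2}(2+\beta_r/6).$$
So we may take $C_r=\sqrt{96}\,(2+\beta_r/6)^{1/r}$. □

**Lemma 3.5.** *Let $\mathcal N$ be a path seminorm and let $K(\mathcal N)<K'<\infty$. There is an inertial rule whose dissipation satisfies, on every path,*
$$\mathcal N(x_0,\dots,x_n)^2\le K'^2\,W_n .$$

*Proof.* Dividing $\mathcal N$ by $K'$, we may assume $K(\mathcal N)<K'=1$. For a path $x=(x_0,\dots,x_n)$ and a simple martingale $Y=(Y_0,\dots,Y_m)$, let
$$x\oplus Y=(x_0,\dots,x_n,x_n+Y_1,\dots,x_n+Y_m).$$
Define
$$U(x)=\sup_{m\ge0,\ Y}\ \mathbb E\big[\mathcal N(x\oplus Y)^2-Y_m^2\big].$$
The triangle inequality and invariance under repetition give $\mathcal N(x\oplus Y)\le\mathcal N(x)+\mathcal N(Y)$. Choose $t>0$ with $(1+t)K(\mathcal N)^2\le1$. Then
$$\mathcal N(x)^2\le U(x)\le(1+1/t)\mathcal N(x)^2.\tag{3.15}$$
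On each $\mathbb R^{n+1}$, the function $U$ is finite and is a supremum of convex functions. Hence it is convex and continuous.

Put $F_x(a)=U(x_0,\dots,x_n,x_n+a)$. This function is convex, and $F_x(0)=U(x)$. Let $x'=(x_0,\dots,x_n,x_n+a)$. Deleting the term $x_n+a$ does not increase $\mathcal N$, so
$$F_{x'}(b)\ge F_x(a+b)\quad\forall\,b\in\mathbb R,\qquad F_{x'}(0)=F_x(a).\tag{3.16}$$
In the definition of $U(x')$, use a martingale whose first step is $\pm b$ with equal probabilities. Continue it on each branch by a nearly optimal martingale, repeating terms to equalize the lengths. Since martingale increments are orthogonal, this gives
$$U(x')\ge\tfrac12[F_{x'}(b)+F_{x'}(-b)]-b^2 .$$
Together with (3.16), we obtain
$$F_x(a+b)+F_x(a-b)-2F_x(a)\le2b^2 .$$
Thus $F_x(a)$ and $a^2-F_x(a)$ are both convex. Consequently $F_x$ is differentiable, and
$$0\le F_x'(b)-F_x'(a)\le2(b-a)\quad\text{for }a\le b.\tag{3.17}$$

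Define $s(x)=\frac12F_x'(0)$. This is a Borel function, being a limit of continuous difference quotients. For a path with one term, (3.15) gives $F_x\ge0=F_x(0)$, so $s(x)=0$. By (3.16), the differentiable function $b\mapsto F_{x'}(b)-F_x(a+b)$ has a minimum at $0$. Hence $s(x')=\frac12F'_x(a)$. By (3.17), $s(x')-s(x)$ lies between $0$ and $a$. So $s$ is an inertial rule.

Inequality (3.17) also gives
$$F_x(a)\le U(x)+2s(x)a+a^2.\tag{3.18}$$
Applying (3.18) successively along a path yields $U(x)\le H_n$. Applying it once more, with $a=-s_n$, yields
$$\mathcal N(x)^2\le F_x(-s_n)\le U(x)-s_n^2\le H_n-s_n^2=W_n.\qquad\square$$

**Lemma 3.6.** *In the situation of Lemma 3.3, suppose that $W_n\ge\varepsilon W_n^\flat$ on all paths, for some $\varepsilon>0$. Then $(u_n)$ and $(\chi_n)$ converge in norm and almost everywhere to the same limit. Moreover, for $r>2$,*
$$\|V_r(u)\|\le\frac{C_r}{\sqrt{\varepsilon\phi}}\|u_0-z\|,\qquad\sum_{n\ge0}\|u_{n+1}-\chi_n\|^2\le\frac4\gamma\|u_0-z\|^2.\tag{3.19}$$

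*Proof.* The first bound follows from Lemmas 3.3 and 3.4 by monotone convergence. In particular, $V_3(u)$ is finite almost everywhere, so $(u_n)$ converges almost everywhere. Since $|u_n|\le|u_0|+V_3(u)\in L^2$, it also converges in norm.

As $W_n\ge0$, (3.8) gives $\sum\|\Delta u_n\|^2\le\|u_0-z\|^2/\gamma$. We have $\chi_0=u_0$ and $|\chi_n-u_n|\le|\Delta u_n|$ for $n\ge1$, which gives the second bound. Finally, a sequence with square summable $L^2$ norms tends to zero almost everywhere. This applies to $\chi_n-u_n$. □

**Theorem 3.7.** *Assume* (C1)–(C4), *and run Algorithm 1 with the stop rule. Then $(u_n)$ converges in norm and almost everywhere to some $\zeta^*\in S_{EP}$, and*
$$\|V_r(u)\|\le C_r\,\phi^{-1/2}\operatorname{dist}(u_0,S_M),\quad\forall\,r>2.\tag{3.20}$$
*Along the regular indices, the feasible points $v_n$ converge to $\zeta^*$ in both senses. Moreover, $\min_{j<n}\|\chi_j-v_j\|=O(n^{-1/2})$.*

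*Proof.* By Lemma 3.2, Lemma 3.6 applies with $\varepsilon=1$ and any $z\in S_M$. This gives (3.20) and a common limit $\zeta^*$ of $(u_n)$ and $(\chi_n)$. By (3.5) and (3.19),
$$\sum_{n\text{ regular}}\Upsilon_n<\infty .$$
At least $\lfloor n/J\rfloor$ of the first $n$ indices are regular, which proves the residual estimate. Along the regular indices, $v_n$ and $w_n$ tend to $\zeta^*$ in norm and almost everywhere. In particular, $\zeta^*\in\mathcal D$.

Fix $y\in\mathcal D$. For regular $n$ we have $\Gamma_n\ge0$, so (3.6) gives
$$f(v_n,y)\ge-\rho_{\min}^{-1}\|\chi_n-w_n\|\,\|y-\chi_n\|\longrightarrow0 .$$
By (C3), $f(\zeta^*,y)\ge0$. □

**Theorem 3.8.** *Let $\mathcal N$ be a path seminorm and let $K(\mathcal N)<C<\infty$. There are $\lambda$, $\phi$ and an inertial rule, depending only on $\mathcal N$ and $C$, with the following property. For every problem satisfying* (C1)–(C4), *Algorithm 1 converges in norm and almost everywhere to a solution, and*
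$$\|\mathcal N(u)\|\le C\operatorname{dist}(u_0,S_M).\tag{3.21}$$

*Proof.* Choose $K'\in(K(\mathcal N),C)$ and $\varepsilon,\phi\in(0,1)$ with $K'^2\le(1-\varepsilon)\phi C^2$. Then choose $\lambda$ so small that (3.2) holds. Let $s'$ be the rule of Lemma 3.5, and use $s=\varepsilon s^\flat+(1-\varepsilon)s'$. By (2.2),
$$W_n\ge\varepsilon W_n^\flat+(1-\varepsilon)K'^{-2}\mathcal N(x_0,\dots,x_n)^2 .$$
Both terms are nonnegative. The first makes Lemma 3.6 applicable, and convergence to a solution follows as in Theorem 3.7. The second gives (3.21), by (3.8) and monotone convergence. □

Unlike the stop rule, the rule in Theorem 3.8 is defined through a supremum and need not have a closed form.

## 4. Applications

For an operator $\mathcal A:\mathcal E\to\mathcal E$, the variational inequality problem is
$$\text{find }\zeta^*\in\mathcal D\text{ such that }\langle\mathcal A\zeta^*,v-\zeta^*\rangle\ge0,\quad\forall\,v\in\mathcal D.\tag{VIP}$$
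It is (EP) with $f(u,v)=\langle\mathcal Au,v-u\rangle$. Steps 2 and 3 then use
$$g_n=\mathcal A\chi_n,\qquad v_n=P_{\mathcal D}(\chi_n-\rho_n\mathcal A\chi_n),\qquad w_n=P_{\mathcal E_n}(\chi_n-\rho_n\mathcal Av_n).$$

**Corollary 4.1.** *Let $\mathcal A$ be Lipschitz continuous. Suppose that $S_M\neq\emptyset$, for instance that $\mathcal A$ is pseudomonotone and* (VIP) *is solvable. Then the conclusions of Theorems 3.7 and 3.8 hold for* (VIP).

*Proof.* We have $f(u,w)-f(u,v)-f(v,w)=\langle\mathcal Au-\mathcal Av,w-v\rangle$, which gives (C2). The other conditions are immediate. □

For fixed point problems, recall that $\mathcal B:\mathcal E\to\mathcal E$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if
$$\|\mathcal Bu-\mathcal Bv\|^2\le\|u-v\|^2+\kappa\|(u-\mathcal Bu)-(v-\mathcal Bv)\|^2,\quad\forall\,u,v\in\mathcal E .$$
Such maps are Lipschitz continuous. The case $\kappa=0$ is that of nonexpansive maps.

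**Corollary 4.2.** *Let $(\mathcal B_i)_{i\in I}$ be $\kappa$-strict pseudocontractions with a common fixed point $z$, and let $i(0),i(1),\dots$ be any sequence in $I$. Take $\lambda,\phi$ as in Step 0, define $\chi_n$ by* (3.3) *with the stop rule, and put*
$$u_{n+1}=\chi_n-\tfrac12\lambda(1-\kappa)(\chi_n-\mathcal B_{i(n)}\chi_n).$$
*Then $(u_n)$ converges in norm and almost everywhere to a point fixed by every map that is used infinitely often. Moreover, $\|V_r(u)\|\le C_r\phi^{-1/2}\|u_0-z\|$ for $r>2$.*

*Proof.* The defining inequality gives $\langle u-\mathcal B_iu,u-z\rangle\ge\frac{1-\kappa}2\|u-\mathcal B_iu\|^2$. Hence (3.4) holds with $c=(2-\lambda)/\lambda$. Lemma 3.6 gives convergence, the variation bound, and $\chi_n-\mathcal B_{i(n)}\chi_n\to0$. Continuity identifies the limit. □

For monotone operators, almost everywhere convergence can be combined with acceleration. We use the known estimate for the composite fast extragradient method [11, 21]. We recall its proof, in the form of [17], to show that it holds in Hilbert space.

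**Lemma 4.3.** *Let $G:\mathcal E\to\mathcal E$ be monotone and $L'$-Lipschitz, and let $0\in(G+N_{\mathcal D})(y^*)$. From any $y_0$ and for any $k\ge1$, with $O(k)$ evaluations of $G$ and $P_{\mathcal D}$, one can compute $y_k\in\mathcal D$ and $g_k\in(G+N_{\mathcal D})(y_k)$ with $\|g_k\|\le2L'\|y_0-y^*\|/k$.*

*Proof.* By scaling, assume $L'=1$. Put $g_0=0$ and
$$\bar y=\frac{y_0+ky_k}{k+1},\qquad\hat y=\bar y-\frac k{k+1}g_k,\qquad y_{k+1}=P_{\mathcal D}(\bar y-G\hat y),\qquad g_{k+1}=\bar y-y_{k+1}+e,$$
where $e=Gy_{k+1}-G\hat y$. Then $g_{k+1}\in(G+N_{\mathcal D})(y_{k+1})$. With $d=g_{k+1}-\frac k{k+1}g_k$, we have $y_{k+1}-\hat y=e-d$. Lipschitz continuity therefore gives $2\langle d,e\rangle\le\|d\|^2$.

Let $I_k=k\langle g_k,y_k-y_0\rangle$. By monotonicity,
$$\begin{aligned}0&\le k(k+1)\langle g_{k+1}-g_k,y_{k+1}-y_k\rangle=I_k-I_{k+1}+(k+1)^2\langle d,e-g_{k+1}\rangle\\&\le I_k-I_{k+1}+\tfrac12k^2\|g_k\|^2-\tfrac12(k+1)^2\|g_{k+1}\|^2 .\end{aligned}$$
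So $I_k+\frac12k^2\|g_k\|^2\le0$. The claim follows because $I_k\ge k\langle g_k,y^*-y_0\rangle$. □

**Corollary 4.4.** *Let $\mathcal A$ be monotone and $L$-Lipschitz, with $L$ known, and let* (VIP) *be solvable. There is an explicit method whose outputs $v_n\in\mathcal D$ converge to a solution in norm and almost everywhere, and satisfy*
$$\operatorname{dist}\big(0,\mathcal Av_n+N_{\mathcal D}(v_n)\big)=o(1/T_n).$$
*Here $T_n$ is the total number of evaluations of $\mathcal A$ and $P_{\mathcal D}$ used to produce $v_0,\dots,v_n$.*

*Proof.* We use the hybrid proximal step of [30]. Define $\chi_n$ by (3.3) with the stop rule and $\phi=1/6$. Put $G_n(y)=2^n\mathcal Ay+y-\chi_n$. The operator $G_n+N_{\mathcal D}$ is maximal and $1$-strongly monotone, so it has a zero $y_n^*$.

Apply Lemma 4.3 to $G_n$, starting from $\chi_n$, for $\lceil6(1+2^nL)\rceil$ steps. We obtain $v_n\in\mathcal D$ and $g_n\in(G_n+N_{\mathcal D})(v_n)$ with
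$$\|g_n\|\le\tfrac13\|\chi_n-y_n^*\|\le\tfrac13\big(\|\chi_n-v_n\|+\|g_n\|\big).$$
Hence $\|g_n\|\le\frac12\|\chi_n-v_n\|$. Set $u_{n+1}=v_n-g_n$. Then
$$2^{-n}(\chi_n-u_{n+1})\in\mathcal Av_n+N_{\mathcal D}(v_n),\qquad\|g_n\|\le\|\chi_n-u_{n+1}\|\le\tfrac32\|\chi_n-v_n\|.\tag{4.1}$$
For a solution $z$, monotonicity gives $\langle\chi_n-u_{n+1},v_n-z\rangle\ge0$. Therefore
$$\|\chi_n-z\|^2-\|u_{n+1}-z\|^2\ge\|\chi_n-v_n\|^2-\|g_n\|^2\ge\tfrac13\|\chi_n-u_{n+1}\|^2 .$$
Thus (3.4) holds with $c=1/3$, and (3.2) holds for $\phi=1/6$.

By Lemma 3.6 and (4.1), $(u_n)$ converges in both senses and $\sum\|g_n\|^2<\infty$. So $(v_n)$ converges in both senses as well. By (4.1), its residual is $o(2^{-n})$, and hence its limit solves (VIP). Finally, $T_n=O(2^n)$. □

## 5. Illustrations and worst-case comparisons

In this section we interpret the results for the model tested in [33]. We then compare Algorithm 1 with all deterministic first-order methods. The comparisons are theoretical.

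**Example 5.1.** Let $(\Omega,\nu)$ be a probability space of firms, and let
$$\mathcal D=\{u:|u|\le10\text{ a.e.}\},\qquad f(u,v)=\langle Mu+Nv+q,v-u\rangle .$$
Here $q\in\mathcal E$, and $N$ and $M-N$ are bounded, self-adjoint and positive semidefinite. Then $f$ is monotone, and
$$f(u,w)-f(u,v)-f(v,w)=\langle(M-N)(u-v),w-v\rangle .$$
The function $\frac12\langle(M+N)u,u\rangle+\langle q,u\rangle$ attains its minimum on $\mathcal D$, and each minimizer solves (EP). So (C1)–(C4) hold. By Theorem 3.7, the output of almost every firm converges to its equilibrium value.

Suppose that a firm changes its output by at least $\delta$ over each of $m$ disjoint periods. Its trajectory then has $V_r\ge\delta m^{1/r}$. By (3.20), the proportion of such firms is at most
$$C_r^2\operatorname{dist}(u_0,S_M)^2\big/\big(\phi\,\delta^2m^{2/r}\big),\qquad r>2 .$$

From now on, $\mathcal D=\mathcal E=L^2(0,1)$. Let $\mathcal G$ be the class of differentiable convex functions $h$ that have a minimizer and whose gradient is $1$-Lipschitz and maps weakly convergent sequences to norm convergent ones. For $h\in\mathcal G$, the bifunction $\langle\nabla h(u),v-u\rangle$ satisfies (C1)–(C4), as well as the hypotheses of [33]. Also, $S_{EP}=S_M=\arg\min h$.

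A *method* starts with $u_0=0$. In round $j\ge1$, it chooses any point $q_j\in\mathcal E$, receives $h(q_j)$ and $\nabla h(q_j)$, and outputs $u_j\in\mathcal E$. Its choices are arbitrary deterministic functions of the answers received so far. It is *convergent* if $(u_j)$ converges in norm to a minimizer for every $h\in\mathcal G$. With the rules of Theorems 3.7 and 3.8, Algorithm 1 is a convergent method. It uses two rounds per iteration, and repeating an output does not change a path seminorm.

The following resisting oracle, in the tradition of [27], lets an opponent move the solution while the method runs.

**Lemma 5.2.** *Put $O_0=\mathcal E$ and $B_0=0$. Suppose that in round $j$, after seeing $q_j$, an opponent chooses a point $\zeta_j$ and a compact linear operator $B_j$ such that*
$$\zeta_j\in O_{j-1},\qquad B_j(q_j-\zeta_j)\ne0,\qquad\|B_{j-1}u\|\le\|B_ju\|\le\|u\|\quad\forall\,u\in\mathcal E.\tag{5.1}$$
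*Using only the data of rounds $1,\dots,j$, one can define an answer to $q_j$ and a set $O_j=\{u:\|B_j(u-\zeta_j)\|<\epsilon_j\}$ with $\epsilon_j>0$, so that the following holds. If $\zeta_j\to\zeta$ in norm, then all the answers are those of a single $h\in\mathcal G$, and*
$$\arg\min h=\zeta+\bigcap_j\ker B_j .$$

*Proof.* Start with $\Phi_0=0$ and $\tau_0=1$. We maintain the property $\Phi_j<\tau_j$ on $O_j$. In round $j$, choose $t_j$ with $\Phi_{j-1}(\zeta_j)<t_j<\tau_{j-1}$, and put
$$\Psi_j(u)=t_j+\delta_j\|B_j(u-\zeta_j)\|^2,\qquad\Phi_j=\max\{\Phi_{j-1},\Psi_j\},\qquad p_j=\operatorname{prox}_{\Phi_j}(q_j).$$
Here $\delta_j\in(0,2^{-j}]$ is so small that $\Psi_j(p_i)<\tau_{j-1}$ for all $i<j$. Answer with the value $\Phi_j(p_j)+\frac12\|q_j-p_j\|^2$ and the gradient $q_j-p_j$.

We claim that $\Phi_j(p_j)>t_j$. Otherwise $p_j\in\zeta_j+\ker B_j$. By (5.1), $\Phi_{j-1}$ is invariant under translations by $\ker B_j$, so $\Phi_{j-1}(p_j)<t_j$. Then $\Phi_j=\Psi_j$ near $p_j$, and $q_j-p_j=\nabla\Psi_j(p_j)=0$. This contradicts $B_j(q_j-\zeta_j)\neq0$. We can therefore choose
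$$t_j<\tau_j<\min\{\tau_{j-1},\ \Phi_j(p_j),\ t_j+4^{-j}\delta_j\}.$$
The function $\Phi_j$ is continuous for the seminorm $\|B_j\cdot\|$, and $\Phi_j(\zeta_j)=t_j$. Hence $\Phi_j<\tau_j$ on $O_j$ for some $\epsilon_j>0$. This completes the round.

Now assume $\zeta_j\to\zeta$. The function $\Phi=\sup_j\Psi_j=\sup_j\Phi_j$ is convex and bounded on bounded sets, hence continuous. For $m>i$,
$$\Psi_m(p_i)<\tau_{m-1}\le\tau_i<\Phi_i(p_i).$$
So $\Phi\ge\Phi_i$, with equality at $p_i$. It follows that $p_i=\operatorname{prox}_\Phi(q_i)$. Thus the Moreau envelope $h$ of $\Phi$ produces all the answers.

The numbers $t_j$ increase to a limit $t$, with $t\le\tau_j$ for all $j$, and $\Phi\ge t$. For $m>j$ we have $\Phi_j(\zeta_m)<t_m$, so $\Phi_j(\zeta)\le t$. Hence $\Phi=t$ on $\zeta+\bigcap_j\ker B_j$. Conversely, let $\Phi(u)=t$. Then $\Psi_j(u)\le\tau_j$, so for $i\le j$,
$$\|B_i(u-\zeta_j)\|\le\|B_j(u-\zeta_j)\|\le2^{-j}.$$
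Letting $j\to\infty$ gives $B_i(u-\zeta)=0$. This identifies $\arg\min h$.

It remains to check the continuity of $\nabla h$. On a fixed open ball, the gradients $2\delta_jB_j^*B_j(u-\zeta_j)$ of all the $\Psi_j$ lie in one compact convex set $\mathcal K$, because each $B_j$ is compact and $\delta_j\to0$. On that ball, $\Phi(u')-\Phi(u)\le\max_{g\in\mathcal K}\langle g,u'-u\rangle$, and hence $\partial\Phi(u)\subset\mathcal K$. By Lemma 2.3, $\nabla h$ maps bounded sets to relatively compact sets. If $y_n\rightharpoonup y$, every norm cluster point of $\nabla h(y_n)$ equals $\nabla h(y)$, by maximal monotonicity. So $h\in\mathcal G$. □

We next show that every convergent method can be forced to imitate a given martingale.

**Lemma 5.3.** *Fix a convergent method, an $L^2$-bounded simple martingale $(X_k)_{k\ge0}$ and $\eta>0$. There are $h\in\mathcal G$ with a unique minimizer $\zeta$, a sequence $(Z_k)$ in $\mathcal E$ with the same joint law as $(X_k)$, and times $0=n_0<n_1<\cdots$, such that*
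$$\|\zeta\|\le\sup_k(\mathbb EX_k^2)^{1/2}+\eta,\qquad u_{n_k}=Z_k+e_k,\qquad e_0=0,\qquad\sum_{k\ge1}\|\Delta e_k\|\le3\eta .$$

*Proof.* Use Lemma 5.2 with $B_j=B$ for all $j\ge1$, where $B$ is compact and injective and $\|B\|\le1$. Let $\xi_1,\xi_2,\dots$ be independent uniform random variables on the probability space $(0,1)$. Put $Z_0=0$ and $c_0=0$. The opponent plays in stages $k=1,2,\dots$. During stage $k$, it chooses $\zeta_j=Z_k+c_j$, where the constants $c_j$ increase and stay below $\eta$.

Suppose that stage $k-1$ ended in round $j=n_{k-1}$, and that $Z_0,\dots,Z_{k-1}$ depend only on $\xi_1,\dots,\xi_N$. Choose a bounded Borel function $G$ such that, for uniform $\xi$, the variable $G(x_0,\dots,x_{k-1},\xi)$ has the conditional law of $\Delta X_k$ given $(X_0,\dots,X_{k-1})=(x_0,\dots,x_{k-1})$. Consider
$$D_i=G(Z_0,\dots,Z_{k-1},\xi_i),\qquad i>N .$$
Given $\xi_1,\dots,\xi_N$, these functions are independent and have mean zero. They are therefore bounded and pairwise orthogonal, so $D_i\rightharpoonup0$ and $BD_i\to0$. Choose $i$ so large that $Z_k:=Z_{k-1}+D_i$ satisfies $Z_k+c_j\in O_j$.

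In each round $j$ of stage $k$, the point $Z_k+c_{j-1}$ lies in the open set $O_{j-1}$. Choose $c_j\in(c_{j-1},\eta)$ with $\zeta_j=Z_k+c_j\in O_{j-1}$ and $\zeta_j\ne q_j$. Then (5.1) holds. End the stage at the first round $j=n_k$ in which
$$\|u_j-\zeta_j\|<2^{-k}\eta .$$
Such a round exists. Otherwise $(\zeta_j)$ would converge, and by Lemma 5.2 its limit would be the unique minimizer of some $h\in\mathcal G$ consistent with all the answers. Since the method is convergent, we would get $u_j-\zeta_j\to0$, a contradiction.

Thus all stages end. The $L^2$-bounded martingale $(Z_k)$ converges in norm, so $(\zeta_j)$ converges to a point $\zeta$ with the stated bound. Lemma 5.2 supplies $h$. For $k\ge1$ we have $e_k=c_{n_k}+(u_{n_k}-\zeta_{n_k})$, which gives $\sum\|\Delta e_k\|\le\eta+2\eta$. □

**Theorem 5.4.**

(i) *Let $\mathcal N$ be a path seminorm. The infimum of the constants $C$ for which some convergent method satisfies*
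$$\|\mathcal N(u)\|\le C\operatorname{dist}(0,\arg\min h),\quad\forall\,h\in\mathcal G,\tag{5.2}$$
*equals $K(\mathcal N)$. In particular, no such constant exists if $K(\mathcal N)=\infty$. For $\mathcal N(u)=\sup_n|u_n-u_0|$, the infimum is $2$.*

(ii) *For every convergent method there is $h\in\mathcal G$ such that $V_2(u)=\infty$ almost everywhere.*

*Proof.* (i) By Theorem 3.8, the infimum is at most $K(\mathcal N)$. Conversely, let a convergent method satisfy (5.2). Take a simple martingale $X_0,\dots,X_m$, extend it by $X_k=X_m$ for $k>m$, and apply Lemma 5.3. There is $A<\infty$ with $\mathcal N(x)\le A\sum_k|x_k|$ on $\mathbb R^{m+1}$. Since $\|e_k\|\le3\eta$,
$$\big(\mathbb E\,\mathcal N(X_0,\dots,X_m)^2\big)^{1/2}\le\|\mathcal N(u_{n_0},\dots,u_{n_m})\|+3mA\eta\le C\big((\mathbb EX_m^2)^{1/2}+\eta\big)+3mA\eta .$$
Letting $\eta\to0$ gives $K(\mathcal N)\le C$. The value $2$ comes from Lemma 2.2(i).

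(ii) By Lemma 2.2(iii), for each $i$ there is $m_i$ such that a symmetric random walk with $m_i$ steps of size $2^{-i}/\sqrt{m_i}$ has $V_2>i$ with probability at least $1-2^{-i}$. Concatenate independent walks of this kind. The result is an $L^2$-bounded simple martingale $X$ with $V_2(X)=\infty$ almost surely.

Apply Lemma 5.3 to $X$. We have $V_2(e)\le\sum|\Delta e_k|<\infty$ almost everywhere, and $V_2(Z)\le V_2(u)+V_2(e)$. Hence $V_2(u)=\infty$ almost everywhere. □

**Theorem 5.5.** *Suppose that a method converges in norm to the minimum-norm minimizer of every $h\in\mathcal G$. Then there is $h\in\mathcal G$ for which $(u_n(\omega))$ diverges for almost every $\omega\in(0,1)$.*

*Proof.* Take $(\psi_k)$ and $(a_k)$ from Lemma 2.2(iv). Let $y=\sum a_k\psi_k$, with convergence in norm, and let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{\psi_1,\dots,\psi_k\}$.

We use Lemma 5.2 in stages $k=1,2,\dots$. In stage $k$, the opponent chooses $B_j=\Pi_k$ and $\zeta_j=y+c_j\psi_1$, where $c_0=0$ and $c_{j-1}<c_j<1$. If $c_j$ is close to $c_{j-1}$, then $\zeta_j\in O_{j-1}$. The condition $\Pi_k(q_j-\zeta_j)\ne0$ excludes at most one value of $c_j$. So (5.1) can be met.

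End the stage at the first round $j=n_k$ in which $\|u_j-\Pi_k\zeta_j\|<2^{-k}$. If the stage never ended, then $\zeta_j$ would tend to some $\zeta$, and the answers would come from an $h\in\mathcal G$ with solution set $\zeta+\ker\Pi_k$. The point of least norm in this set is $\Pi_k\zeta$. Thus $u_j-\Pi_k\zeta_j\to0$, a contradiction.

So all stages end. Since $(\zeta_j)$ converges, the whole run comes from one $h\in\mathcal G$. On this problem,
$$u_{n_k}=\sum_{i\le k}a_i\psi_i+c_{n_k}\psi_1+e_k,\qquad\|e_k\|<2^{-k}.$$
The last two terms converge almost everywhere, and the first diverges almost everywhere. □

## 6. Conclusions

Under (C1)–(C4), choosing the inertial factor pointwise makes an extragradient-type method converge both in norm and almost everywhere. For path seminorms, the $L^2$ bounds that deterministic convergent first-order methods can guarantee are exactly those that hold for martingales, and the optimal constants agree as infima. For such methods on $L^2(0,1)$, a universal almost everywhere guarantee is incompatible with always selecting the minimum-norm solution. We have not treated randomized methods, nor decided whether the infimum in Theorem 5.4 is attained.
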